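# Exact minimax risk and adaptive estimation of the derivatives of the stationary density of a β-mixing process

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the $j$th derivative of the stationary density of a β-mixing process from $n$ observations with sampling interval Δ. Schmisser proved an oracle inequality for this problem when $\beta(t)\le\beta_0(1+t)^{-(1+\theta)}$ with $\theta>3$, using a penalty that involves $\beta_0$ and θ. We construct an estimator that needs neither constant and satisfies an oracle inequality with leading constant one for every $\theta>0$. We then find the exact asymptotic minimax risk over Sobolev balls, for arithmetical or exponential mixing and for fixed or vanishing Δ. It is Pinsker's risk for a sample of size $n/\tau_\Delta$, where $\tau_\Delta$ is the largest mean multiplicity of an observed value that the mixing bound allows. Our estimator attains this risk adaptively. When $\theta\le0$, no estimator keeps the usual rate.

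**Key words:** derivatives of the stationary density, mixing processes, oracle inequality, Pinsker constant, random partitions

**AMS Classification:** 62G07, 62C20, 60G10

## 1 Introduction

Let $(X_t)$ be a strictly stationary β-mixing process with marginal density $f$, observed at times $\Delta,\dots,n\Delta$. We study the estimation of $g=f^{(j)}$, $j\ge0$, in $L^2(\mathbb R)$.

Schmisser [17, Theorems 2.3 and 2.4] selects a projection estimator by penalization. Its risk is at most a constant times the best bias-variance bound. When Δ is bounded and $g$ has regularity α, this gives the rate $(n\Delta)^{-2\alpha/(2\alpha+2j+1)}$. The mixing must be exponential, or arithmetical with $\theta>3$, and the penalty depends on the mixing constants. No lower bound over the mixing class is proved there.

More is known for $j=0$ in discrete time. Comte and Merlevède [6] and Asin and Johannes [2] obtain adaptive rates for $\theta>3$. Lerasle [12, 13] reaches $\theta>2$. In [13] the penalty is data-driven and the leading constant tends to one; for β-mixing data the inequality holds in probability, under a further smallness condition on the coefficients. Ammous, Dedecker and Duval [1, Section 3.1] review this literature. They note that all these adaptive results need at least $\theta>2$, although summable coefficients suffice when the regularity is known.

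Exact minimax constants go back to Pinsker [15]. For independent observations of a density, see Efromovich [8], Rigollet [16], Dalelane [7] and the references therein. The closest work for dependent data is that of Butucea and Neumann [4]. They treat the marginal density of a discretely observed diffusion and recover the constant of the independent case. To our knowledge, the exact constant has not been found for a class defined by a bound on the mixing coefficients. We show that it differs from the independent one.

Our first result is an oracle inequality in expectation, with leading constant one, for a fully data-driven estimator (Theorem 2.2). It holds for all $j\ge0$ and all $\theta>0$, uniformly in Δ. Our second result is that the minimax risk over a Sobolev ball and a mixing class is
$$
(1+o(1))\,P\,\Big(\frac{\tau_\Delta}{n}\Big)^{2\alpha/(2\alpha+2j+1)},\qquad 
\tau_\Delta=\sup\sum_{k\in\mathbb Z}\mathbb P(X_{k\Delta}=X_0),
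$$
and that the same estimator attains it (Theorems 3.1 and 3.2). Here $P$ is Pinsker's constant, and the supremum is over the stationary sequences that have a density and obey the mixing bound. For the bound $e^{-\theta t}$ we find $\tau_\Delta=\coth(\theta\Delta/2)$. Finally, the condition $\theta>0$ is necessary (Theorem 3.3).

Several tools are borrowed. Shrinkage on slowly growing frequency bands is the method of Efromovich and Pinsker; see [5, 8, 16]. Medians of block statistics are used by Lerasle and Oliveira [14] for estimator selection, including with mixing data, and by Joly and Lugosi [10] for U-statistics. See also Lovas and Tukora [11] for kernel estimators under mixing. The route from the van Trees inequality to Pinsker's bound is that of Belitser and Levit [3]. Sköld and Roberts [18] showed that repeated values inflate the variance of kernel estimators for Metropolis–Hastings chains. The main new steps are a reduction of arbitrary mixing sequences to random partitions of time (Lemma 4.4), and a least favourable perturbation that stays inside the mixing class (Lemma 4.5).

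Section 2 constructs the estimator and bounds its risk. Section 3 gives the minimax results. Section 4 contains the proofs, and a Fourier estimate is deferred to the Appendix. We work on the whole line throughout, as in [17, Theorem 2.4].

## 2 Estimation of the derivatives of the stationary density

### 2.1 Model and assumptions

Write $Y_k=X_{k\Delta}$, so that the data are $Y_1,\dots,Y_n$. Set
$$N=n(1\wedge\Delta),\qquad d=2j+1 .$$
The norm and scalar product are those of $L^2(\mathbb R)$, and $h^*(\omega)=\int e^{i\omega x}h(x)\,dx$. Let $d_{TV}$ be the total variation distance between laws, with values in $[0,1]$. If $\tilde Y$ is an independent copy of $Y$, the mixing coefficients are
$$
\beta_Y(k)=d_{TV}\big((Y_I,Y_J),(Y_I,\tilde Y_J)\big),\qquad I=\mathbb Z\cap(-\infty,0],\quad J=\mathbb Z\cap[k,\infty).\tag{2.1}
$$

**Assumption M1.** *The sequence $(Y_k)_{k\in\mathbb Z}$ is strictly stationary and $\beta_Y(k)\le b(k\Delta)$ for $k\ge1$, where*
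$$b(t)=\beta_0(1+t)^{-(1+\theta)}\quad\text{or}\quad b(t)=\beta_0e^{-\theta t},\qquad \beta_0\ge1,\ \theta>0 .$$

This holds whenever the continuous-time process satisfies $\beta_X(t)\le b(t)$ for $t\ge0$. In that case $\beta_0\ge1$ is automatic, because $\beta_X(0)=1$ when $X_0$ has a density.

**Assumption M2.** *The variable $Y_0$ has a density $f$ whose weak derivative $g=f^{(j)}$ satisfies $\|g\|\le G$.*

Since $|f^*|\le1$, this implies $\|f\|^2\le1+G^2$. Unless stated otherwise, the constants $c,C$ depend only on $j$, $b$ and $G$.

### 2.2 Risk of the estimator for fixed weights

Let $a_0=0$. For $m\ge1$, let $a_m=e^{\sqrt m}$ and $B_m=\{\omega:a_{m-1}\le|\omega|<a_m\}$. Let $g_m$ be the orthogonal projection of $g$ on the functions with spectrum in $B_m$. For $x\in\mathbb R$, define the real function
$$
\Psi_m(x):\ y\mapsto\frac1{2\pi}\int_{B_m}(-i\omega)^je^{i\omega(x-y)}\,d\omega .
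$$
Then $\mathbb E\,\Psi_m(Y_0)=g_m$, and $\|\Psi_m(x)\|^2=w_m:=(a_m^d-a_{m-1}^d)/(\pi d)$.

For an interval $S\subset\{1,\dots,n\}$, put $\hat g_{m,S}=|S|^{-1}\sum_{k\in S}\Psi_m(Y_k)$. We write $\hat g_m$ when $S$ is the whole sample. With $M=\lceil\ln^2N\rceil$, consider the linear estimators
$$\hat g_\lambda=\sum_{m=1}^M\lambda_m\hat g_m,\qquad \lambda\in[0,1]^M,$$
and set $\lambda_m=0$ for $m>M$. Weights in $\{0,1\}$ give projection estimators.

The variance at high frequencies is governed by
$$
\tau_\Delta=\sup\Big\{\sum_{k\in\mathbb Z}\mathbb P(Y_k=Y_0)\ :\ Y\text{ satisfies M1 and }Y_0\text{ has a density}\Big\}.\tag{2.2}
$$
This number depends only on $b$ and Δ.

**Proposition 2.1.** *We have*
$$1+\frac1{e\beta_0}\sum_{k\ge1}b(k\Delta)\ \le\ \tau_\Delta\ \le\ 1+2\sum_{k\ge1}b(k\Delta).$$
*These bounds also hold for arithmetical $b$ with $-1<\theta\le0$, and then $\tau_\Delta=\infty$. If $b(t)=e^{-\theta t}$, then $\tau_\Delta=\coth(\theta\Delta/2)$.*

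**Theorem 2.1 : Fixed weights.** *Assume M1–M2 and put $V_m=\mathbb E\|\hat g_m-g_m\|^2$. Then*
$$
\mathbb E\|\hat g_\lambda-g\|^2=\sum_{m\ge1}\big((1-\lambda_m)^2\|g_m\|^2+\lambda_m^2V_m\big),\qquad V_m\le \frac{Cw_m}N .
$$
*Moreover, for each $\delta>0$ there is a sequence $u_m(\delta)\to0$, depending only on $\delta,j,b,G$, such that for all $n$ and Δ,*
$$
V_m\le\Big\lceil\frac\delta\Delta\Big\rceil\big(\tau_\delta+u_m(\delta)\big)\frac{w_m}n.\tag{2.3}
$$

### 2.3 Optimisation of the weights

Let $\alpha,L>0$, $s=j+\alpha$ and $r=2\alpha/(2\alpha+d)$. Denote by $\mathscr P_\Delta$ the set of laws of sequences that satisfy M1 and whose marginal density obeys
$$|f|_s^2:=\frac1{2\pi}\int|\omega|^{2s}|f^*(\omega)|^2d\omega\le L .$$
On this class M2 holds with $G^2=1+L$. For $\varepsilon>0$, define $W=W(\varepsilon)$ by
$$
\frac\varepsilon\pi W^{d+2\alpha}\int_0^1u^{2j+\alpha}(1-u^\alpha)\,du=L.\tag{2.4}
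$$
Computing the integrals gives
$$
\frac\varepsilon\pi W^d\int_0^1u^{2j}(1-u^\alpha)\,du=P\varepsilon^r,\qquad 
P=\frac{\big((d+2\alpha)L\big)^{1-r}}d\Big(\frac\alpha{\pi(d+\alpha)}\Big)^r.\tag{2.5}
$$

We consider two regimes as $n\to\infty$.

- If Δ is fixed, take $\delta=\Delta$ and $\varepsilon=\tau_\Delta/n$.
- If $\Delta\to0$ and $n\Delta\to\infty$, fix any $\delta>0$ and take $\varepsilon=\delta\tau_\delta/(n\Delta)$.

In both regimes ε is of order $1/N$, and (2.3) gives $V_m\le(1+o(1))\varepsilon w_m$ as $m,n\to\infty$, uniformly over $\mathscr P_\Delta$.

Take Pinsker's weights $\lambda^\circ_m=(1-(a_{m-1}/W)^\alpha)_+$. For large $n$ they vanish when $m>M$, because $W\le N\le a_M$. On $B_m$ we have $1-\lambda_m^\circ\le(|\omega|/W)^\alpha$, so the squared bias is at most $LW^{-2\alpha}$. Since $a_m/a_{m-1}\to1$, the variance is bounded by a Riemann sum, in which any fixed number of bands is negligible. By (2.4) and (2.5),
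$$
\sup_{\mathscr P_\Delta}\mathbb E\|\hat g_{\lambda^\circ}-g\|^2\le LW^{-2\alpha}+(1+o(1))\frac\varepsilon\pi W^d\int_0^1u^{2j}(1-u^\alpha)^2du=(1+o(1))P\varepsilon^r.\tag{2.6}
$$
These weights depend on α, $L$ and $b$. We now choose the weights from the data.

### 2.4 Risk of the adaptive estimator

For each $m\le M$, set $K=2m+1$ and $q=\lfloor n/(4K)\rfloor$. Cut $\{1,\dots,n\}$ into consecutive intervals $S_1,\dots,S_{4K}$. Each has $q$ elements, except the last, which also takes the remainder. We estimate $\|g_m\|^2$ by a thresholded median:
$$
Z_{m,i}=\langle\hat g_{m,S_{4i-3}},\hat g_{m,S_{4i-1}}\rangle,\qquad 
\hat Q_m=\operatorname*{median}_{1\le i\le K}Z_{m,i},
$$
$$
\tilde Q_m=\hat Q_m\mathbb 1_{\{\hat Q_m>t_m\}},\qquad t_m=\frac{w_m}{mN}.
$$
Let $\hat\lambda_m$ minimise $\lambda^2\|\hat g_m\|^2-2\lambda\tilde Q_m$ over $[0,1]$. Thus $\hat\lambda_m=1\wedge(\tilde Q_m/\|\hat g_m\|^2)$ when $\hat g_m\ne0$. Equivalently, $\hat\lambda$ minimises the least-squares contrast of [17] at $\hat g_\lambda$, plus the random penalty $2\sum_m\lambda_m(\|\hat g_m\|^2-\tilde Q_m)$.

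The estimator $\tilde g$ is the projection of $\hat g_{\hat\lambda}$ on the ball $\{h:\|h\|\le\ln N\}$. It uses only $j$, Δ and the data.

**Theorem 2.2 : Adaptive estimation on ℝ.** *Assume M1–M2. There are constants $C$ and $N_0$, depending only on $j,b,G$, such that whenever $N\ge N_0$,*
$$
\mathbb E\|\tilde g-g\|^2\le\mathbb E\min_{\lambda\in[0,1]^M}\|\hat g_\lambda-g\|^2+C\sum_{m=1}^M\Big(\|g_m\|^2\wedge\frac{w_m}{mN}\Big)+\frac CN.\tag{2.7}
$$
*In particular, if $g_{[D]}$ is the projection of $g$ on the functions with spectrum in $[-D,D]$,*
$$
\mathbb E\|\tilde g-g\|^2\le C\inf_{D\ge1}\Big\{\|g-g_{[D]}\|^2+\frac{D^{2j+1}}n\Big(1\vee\frac1\Delta\Big)\Big\}.\tag{2.8}
$$

*Remark 2.1.* Inequality (2.8) has the form of [17, Theorem 2.4], for band-limited spaces. It requires neither $\theta>3$, nor knowledge of $\beta_0$ and θ, nor $\int x^2g^2(x)\,dx<\infty$. It gives the rate $N^{-r}$ on the balls of $\mathscr B^\alpha_{2,\infty}$ for every $\alpha>0$. The factor $1/m$ in (2.7) makes the remainder $o(N^{-r})$, which is what the exact constant requires.

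## 3 Exact minimax risk

Fix $j,\alpha,L$ and $b$. With the infimum taken over all estimators based on $Y_1,\dots,Y_n$, set
$$
\mathscr R_{n,\Delta}=\inf_{\bar g}\sup_{\mathscr P_\Delta}\mathbb E\|\bar g-g\|^2,\qquad 
\tilde{\mathscr R}_{n,\Delta}=\sup_{\mathscr P_\Delta}\mathbb E\|\tilde g-g\|^2 .
$$

### 3.1 Summable mixing coefficients

**Theorem 3.1 : Fixed sampling interval.** *Let $\theta>0$ and let Δ be fixed. As $n\to\infty$,*
$$\mathscr R_{n,\Delta}\sim\tilde{\mathscr R}_{n,\Delta}\sim P\,(\tau_\Delta/n)^r .$$

**Theorem 3.2 : Small sampling interval.** *Let $\theta>0$. The limit $\tau_0=\lim_{\delta\to0}\delta\tau_\delta$ exists, equals $\inf_{\delta>0}\delta\tau_\delta$, and lies in $[1/(e\theta),\,2\beta_0/\theta]$. If $\Delta\to0$ and $n\Delta\to\infty$, then*
$$\mathscr R_{n,\Delta}\sim\tilde{\mathscr R}_{n,\Delta}\sim P\,\big(\tau_0/(n\Delta)\big)^r .$$
*The same equivalents hold if $\mathscr P_\Delta$ is restricted to samples of stationary continuous-time processes with $\beta_X(t)\le b(t)$ for all $t\ge0$.*

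*Remark 3.1.* For $b(t)=e^{-\theta t}$, the minimax risks in the two regimes are equivalent to
$$P\Big(\frac{\coth(\theta\Delta/2)}n\Big)^r\qquad\text{and}\qquad P\Big(\frac2{\theta n\Delta}\Big)^r.$$
For the other bounds $b$, the constant is given by (2.2), and we have no closed form for it. By Proposition 2.1, $\tau_\Delta>1$ in every case, so no estimator attains the independent-data constant over a mixing class.

*Remark 3.2.* The estimator does not pay the factor $\tau_\Delta$ when there are no near-ties. Let Δ be fixed, and consider a subclass of $\mathscr P_\Delta$ on which $\mathbb P(|Y_k-Y_0|\le h)\to0$ uniformly as $h\to0$, for each $k\ge1$. Inequality (4.2) below then gives (2.3), for $\delta=\Delta$, with $1$ in place of $\tau_\Delta$. The maximal risk of $\tilde g$ on that subclass is therefore at most $(1+o(1))Pn^{-r}$.

### 3.2 Non-summable mixing coefficients

**Theorem 3.3 : Necessity of $\theta>0$.** *Define $\mathscr P_\Delta$ with $b(t)=\beta_0(1+t)^{-(1+\theta)}$ and $-1<\theta\le0$. In both regimes, $N^r\mathscr R_{n,\Delta}\to\infty$.*

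## 4 Proofs

### 4.1 Important lemmas

**Lemma 4.1 : Distant blocks.** *Let $U_1,\dots,U_p$ be the restrictions of $Y$ to intervals at mutual distance at least $q$. Let $U_1^*,\dots,U_p^*$ be independent, with the same marginal laws. For every measurable $F\ge0$ and every $\Lambda>0$,*
$$\mathbb E[\Lambda\wedge F(U)]\le\mathbb EF(U^*)+\Lambda p\,\beta_Y(q).$$

Indeed, induction on $p$ in (2.1) gives the classical bound $d_{TV}(U,U^*)\le(p-1)\beta_Y(q)$; see Yu [19].

Put $\ell_m=w_m/a_m^{2j}$, and note that $\ell_m\ge ce^{\sqrt m}/\sqrt m$.

**Lemma 4.2 : Variance in a band.** *Assume M1–M2. There is $\gamma>0$, depending only on θ, such that $\xi_{m,S}=\hat g_{m,S}-g_m$ satisfies, for every $h\in L^2$,*
$$
\mathbb E\|\xi_{m,S}\|^2\le\frac{Cw_m}{|S|(1\wedge\Delta)},\qquad 
\mathbb E\langle\xi_{m,S},h\rangle^2\le\frac{Cw_m\ell_m^{-\gamma}\|h\|^2}{|S|(1\wedge\Delta)} .
$$

*Proof.* We have $\langle\Psi_m(x),\Psi_m(y)\rangle=w_m\kappa_m(x-y)$, where
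$$\kappa_m(z)=\frac1{\pi w_m}\int_{a_{m-1}}^{a_m}\omega^{2j}\cos(\omega z)\,d\omega .$$
Clearly $|\kappa_m|\le1$, and the second mean value theorem gives $|\kappa_m(z)|\le1/(\ell_m|z|)$. By stationarity,
$$
\mathbb E\|\xi_{m,S}\|^2=\frac{w_m}{|S|}\sum_{k\in\mathbb Z}\Big(1-\frac{|k|}{|S|}\Big)_+c_m(k),\qquad 
c_m(k)=\mathbb E\kappa_m(Y_k-Y_0)-\frac{\|g_m\|^2}{w_m}.\tag{4.1}
$$
The subtracted term equals $\mathbb E\kappa_m(\tilde Y_k-Y_0)$, so $|c_m(k)|\le2b(|k|\Delta)$. Summing over $k$ proves the first bound.

Now let $\|h\|=1$ and $\varphi(x)=\langle\Psi_m(x),h\rangle$. Then $\|\varphi\|_\infty\le\sqrt{w_m}$, and $\|\varphi\|\le a_m^j$ by Plancherel's formula. Hence $\mathbb E\varphi^2(Y_0)\le\sqrt{w_m}\,a_m^j\|f\|\le Cw_m\ell_m^{-1/2}$. For $0<\gamma<1/2$, it follows that
$$|\operatorname{Cov}(\varphi(Y_0),\varphi(Y_k))|\le Cw_m\big(\ell_m^{-1/2}\wedge b(|k|\Delta)\big)\le Cw_m\ell_m^{-\gamma}\,b(|k|\Delta)^{1-2\gamma}.$$
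Choose γ with $(1-2\gamma)(1+\theta)>1$. Then $\sum_kb(|k|\Delta)^{1-2\gamma}\le C/(1\wedge\Delta)$, and the second bound follows. □

We next consider stationary random partitions Π of ℤ, whose elements we call classes. Let $\tilde\Pi$ be an independent copy of Π. With $I,J$ as in (2.1), define
$$\beta_\Pi(k)=d_{TV}\big(\Pi|_{I\cup J},\ \Pi|_I\sqcup\tilde\Pi|_J\big).$$
The symbol $\sqcup$ denotes the disjoint union, in which no class meets both $I$ and $J$.

**Lemma 4.3 : Partitions and sequences.**

1. *If $Y$ is stationary with a density and Π groups the times at which $Y$ takes the same value, then $\beta_\Pi\le\beta_Y$.*
2. *Give the classes of Π independent uniform labels, and let $U_k$ be the label of the class of $k$. Then $\beta_U\le\beta_\Pi$.*
3. *Let $\Pi^R$ be obtained by splitting each class wherever two consecutive elements differ by more than $R$. Then $\beta_{\Pi^R}\le\beta_\Pi$.*

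*Proof.* Maps and Markov kernels contract $d_{TV}$. This gives 2. It also gives 1, because $Y_I$ and $\tilde Y_J$ almost surely share no value.

For 3, couple Π with two mutually independent copies $\Pi_1,\Pi_2$ so that $\Pi|_{I\cup J}=\Pi_1|_I\sqcup\Pi_2|_J$ with probability $1-\beta_\Pi(k)$. On this event no class of $\Pi^R$ meets both $I$ and $J$. Splitting commutes with restriction to a half-line, so on the same event $\Pi^R|_{I\cup J}=\Pi_1^R|_I\sqcup\Pi_2^R|_J$. □

**Lemma 4.4 : From near-ties to ties.** *Fix Δ and an integer $R$. With the supremum taken over all sequences that satisfy M1–M2,*
$$\limsup_{h\to0}\ \sup_Y\sum_{|k|\le R}\mathbb P(|Y_k-Y_0|\le h)\le\tau_\Delta .$$

*Proof.* Take $h_i\to0$ and sequences $Y^i$ along which the upper limit is reached. A grid of mesh $\sqrt{h_i}$ with a uniform random shift separates two points at distance at most $h_i$ with probability at most $\sqrt{h_i}$. For some deterministic shift, therefore,
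$$\sum_{|k|\le R}\mathbb P(Y^i_k\text{ and }Y_0^i\text{ lie in one cell})\ge\sum_{|k|\le R}\mathbb P(|Y_k^i-Y_0^i|\le h_i)-(2R+1)\sqrt{h_i}.$$
Let $\Pi^i$ group the times at which $Y^i$ lies in the same cell. The partitions of ℤ form a closed subset of $\{0,1\}^{\mathbb Z^2}$. Along a subsequence, $\Pi^i$ thus converges in law to a stationary partition Π.

Let $I_0\subset I$ and $J_0\subset J$ be finite. Each cell has probability at most $Ch_i^{1/4}$, by the Cauchy–Schwarz inequality. So $Y^i_{I_0}$ and $\tilde Y^i_{J_0}$ visit a common cell with probability at most $C|I_0||J_0|h_i^{1/4}$, and
$$d_{TV}\big(\Pi^i|_{I_0\cup J_0},\ \Pi^i|_{I_0}\sqcup\tilde\Pi^i|_{J_0}\big)\le b(k\Delta)+C|I_0||J_0|h_i^{1/4}.$$
Let $i\to\infty$, and then let $I_0,J_0$ increase to $I,J$. This gives $\beta_\Pi(k)\le b(k\Delta)$. The sequence $U$ of Lemma 4.3(2) is therefore admissible in (2.2). Since $\mathbb P(U_k=U_0)$ is the limit of the probability that $Y_k^i$ and $Y_0^i$ lie in one cell, the result follows. □

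### 4.2 Proofs of Proposition 2.1 and Theorem 2.1

**Proposition 2.1.** The diagonal is null for the product law, so $\mathbb P(Y_k=Y_0)\le\beta_Y(k)$. This is the upper bound.

When $b(t)=e^{-\theta t}$, consider the chain that keeps its value with probability $e^{-\theta\Delta}$ and is otherwise redrawn uniformly on $[0,1]$. It satisfies $\beta_Y(k)=\mathbb P(Y_k=Y_0)=e^{-\theta k\Delta}$. It thus attains the upper bound, which equals $\coth(\theta\Delta/2)$.

For the lower bound, put $\mu_k=b(k\Delta)/(2\beta_0)$. This sequence is convex and decreases to $0$. Hence $\nu_l=\mu_l-2\mu_{l+1}+\mu_{l+2}$ is nonnegative, and $\sum_{l\ge k}(l-k+1)\nu_l=\mu_k$.

Independently for each $i\in\mathbb Z$ and $l\ge0$, take a Poisson$(\nu_l)$ number of copies of the interval $\{i,\dots,i+l\}$. Give independent uniform labels to all these intervals and to all sites. Let $Y_k$ be the smallest label of an interval that covers $k$, or the label of the site $k$ if there is none. Then $Y$ is stationary and has a density.

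The number of intervals containing both $0$ and $k$ is Poisson$(\mu_k)$, and these intervals are the only input shared by $Y_I$ and $Y_J$. Replacing them by an independent copy in the construction of $Y_J$ shows that $\beta_Y(k)\le2\mu_k\le b(k\Delta)$. With probability $\mu_ke^{-(2\mu_0-\mu_k)}\ge\mu_k/e$, exactly one interval meets $\{0,k\}$ and it contains both points. On this event $Y_k=Y_0$. Summing over $k$ gives the lower bound. □

**Theorem 2.1.** The risk identity follows from orthogonality, and $V_m\le Cw_m/N$ from Lemma 4.2. By (4.1), for all $R\geq1$ and $h>0$,
$$
\frac{nV_m}{w_m}\le\sum_{|k|\le R}\mathbb P(|Y_k-Y_0|\le h)+\frac{2R+1}{\ell_mh}+4\sum_{k>R}b(k\Delta).\tag{4.2}
$$
Take the supremum over $n$ and $Y$. Let $m\to\infty$, then $h\to0$, then $R\to\infty$. Lemma 4.4 gives (2.3) when $\Delta=\delta$.

In general, split the sample according to the residue of the index modulo $p=\lceil\delta/\Delta\rceil$. Each subsequence satisfies M1 with step δ. If the nonempty ones have sizes $n_i$, convexity gives
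$$V_m\le\sum_i\frac{n_i}n\cdot\frac{(\tau_\delta+u_m(\delta))w_m}{n_i}\le p\,(\tau_\delta+u_m(\delta))\frac{w_m}n.\qquad\square$$

### 4.3 Proof of Theorem 2.2

Choose $N_0$ so that $\ln N\ge G$ and $N\ge4(2M+1)$ for $N\ge N_0$. For every $m\le M$ we then have $q(1\wedge\Delta)\ge N/(8K)$, and so
$$\beta_Y(q)\le\bar\beta:=C(M/N)^{1+\theta}.$$
Put $\Lambda=4\ln^2N$ and
$$E_m=\|\hat\lambda_m\hat g_m-g_m\|^2-\min_{\lambda\in[0,1]}\|\lambda\hat g_m-g_m\|^2 .$$
The final projection does not increase the loss, and it bounds the loss by Λ. By orthogonality of the bands,
$$
\|\tilde g-g\|^2\le\min_\lambda\|\hat g_\lambda-g\|^2+\sum_{m\le M}\Lambda\wedge E_m.\tag{4.3}
$$

Fix $m$, and write $Q=\|g_m\|^2$, $t=t_m$ and $\xi=\hat g_m-g_m$. Let $Z^*$ be the statistic $Z_{m,1}$ computed from two independent blocks, with errors $\xi'$ and $\xi''$. Then
$$Z^*-Q=\langle\xi',g_m\rangle+\langle\xi'',g_m\rangle+\langle\xi',\xi''\rangle,$$
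and the three terms are centred and uncorrelated. Apply Lemma 4.2, conditioning on $\xi''$ for the last term. Since $w_m/N=mt$, we obtain
$$
\mathbb E(Z^*-Q)^2\le\eta_m(Qt+t^2),\qquad\mathbb E\langle\xi,g_m\rangle^2\le\eta_mQt,\qquad\eta_m:=Cm^4\ell_m^{-\gamma}\to0.\tag{4.4}
$$

**Bound when $Q\ge t/2$.** Let $e=\tilde Q_m-\langle\hat g_m,g_m\rangle$. Then
$$|e|\le\bar e:=|\hat Q_m-Q|+t+|\langle\xi,g_m\rangle| .$$
The loss $\|\lambda\hat g_m-g_m\|^2$ equals the criterion minimised by $\hat\lambda_m$, plus $2\lambda e+Q$. That criterion is quadratic with leading coefficient $\|\hat g_m\|^2$. Hence
$$E_m\le\max_{0\le x\le1}\big(2x\bar e-x^2\|\hat g_m\|^2\big)\le2\bar e\wedge\frac{\bar e^2}{\|\hat g_m\|^2}.$$
If $\|\hat g_m\|^2\ge Q/4$, this is at most $4\bar e^2/Q$. Otherwise $\langle\xi,g_m\rangle\le-Q/2$, so $\bar e\ge Q/2$, and again $E_m\le4\bar e^2/Q$.

At least half of the numbers $|Z_{m,i}-Q|$ are as large as $|\hat Q_m-Q|$. Therefore
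$$E_m\le\frac{12}Q\Big(\frac2K\sum_{i=1}^K(Z_{m,i}-Q)^2+t^2+\langle\xi,g_m\rangle^2\Big).$$
Apply Lemma 4.1 to the first term, then use (4.4) and $t\le2Q$:
$$
\mathbb E(\Lambda\wedge E_m)\le C(Q\wedge t)+2K\Lambda\bar\beta.\tag{4.5}
$$

**Bound when $Q<t/2$.** If $\hat Q_m\le t$, the loss in the band is $Q$. In all cases it is at most $Q+\|\xi\|^2$, by convexity. Using convexity again,
$$E_m\le Q+\sum_{p=1}^{4K}\frac{|S_p|}n\|\xi_{m,S_p}\|^2\,\mathbb 1_{\{\hat Q_m>t\}} .$$
Fix $p$, and discard the statistics $Z_{m,i}$ that use $S_{p-1}$, $S_p$ or $S_{p+1}$. There are at most two of them. If $\hat Q_m>t$, at least $m-1$ of the remaining statistics exceed $t$. Call this last event $A_p$.

Lemma 4.1 applies to $S_p$ together with the blocks that define $A_p$. When these blocks are made independent, $A_p$ is independent of $\xi_{m,S_p}$. By (4.4) and Chebyshev's inequality, $\mathbb P(Z^*>t)\le6\eta_m$. The probability of $A_p$ is then at most
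$$1\wedge2^{2m+1}(6\eta_m)^{m-1}\le Ce^{-m}.$$
Lemma 4.2 gives $(|S_p|/n)\,\mathbb E\|\xi_{m,S_p}\|^2\le Cw_m/N$. Consequently
$$
\mathbb E(\Lambda\wedge E_m)\le Q\wedge t+\frac{CKw_me^{-m}}N+CK^2\Lambda\bar\beta.\tag{4.6}
$$

**Conclusion.** The series $\sum_mmw_me^{-m}$ converges, because $w_m\le e^{d\sqrt m}$. Since $\theta>0$, we also have $M^3\Lambda\bar\beta\le C/N$. Inserting (4.5) and (4.6) in (4.3) proves (2.7).

For $1\le D\le N$, take $\lambda_m=\mathbb 1_{\{a_{m-1}<D\}}$. The selected bands satisfy $m\le M$ and $a_m\le eD$, so their $w_m$ sum to at most $CD^d$. The other bands carry energy at most $\|g-g_{[D]}\|^2$. Theorem 2.1 and (2.7) then give the bound (2.8) for this $D$. For $D>N$ we have $D^d/N\ge1$, and the bound for $D=1$ suffices. □

### 4.4 Upper bounds in Theorems 3.1 and 3.2

Let ε and $W$ be as in Section 2.3. For any fixed $H>1$, uniformly over $\mathscr P_\Delta$,
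$$\sum_{m\le M}\Big(\|g_m\|^2\wedge\frac{w_m}{mN}\Big)\le L(HW)^{-2\alpha}+\sum_{m:\,a_{m-1}<HW}\frac{w_m}{mN}=L(HW)^{-2\alpha}+o(W^d/N).$$
Both $W^{-2\alpha}$ and $W^d/N$ are of order $\varepsilon^r$, and $H$ is arbitrary. The remainder in (2.7) is thus $o(\varepsilon^r)$. By (2.6),
$$
\tilde{\mathscr R}_{n,\Delta}\le(1+o(1))P\varepsilon^r.\tag{4.7}
$$

### 4.5 Lower bound for a fixed sampling interval

Here we also allow arithmetical $b$ with $-1<\theta\le0$. Fix $0<\sigma_0<\tau_\Delta$. We prove that
$$
\liminf_{n\to\infty} n^r\mathscr R_{n,\Delta}\ge P\sigma_0^r.\tag{4.8}
$$
Together with (4.7) and Proposition 2.1, this gives Theorem 3.1, and Theorem 3.3 for fixed Δ. In this subsection constants may depend on every fixed parameter, but not on $n$.

**Choice of a partition.** Take $Y$ as in (2.2) with $\sum_k\mathbb P(Y_k=Y_0)>\sigma_0$. Cut each edge $(i,i+1)$ independently with probability $\eta_0>0$, and use an independent copy of $Y$ on each piece. This defines a stationary sequence $Y'$.

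Given the cuts, $Y'_I$ and $Y'_J$ are independent if a cut lies between $0$ and $k$. Otherwise their joint law is within $\beta_Y(k)$ of the product of their conditional laws. These two conditional laws depend on disjoint sets of edges. Hence, for $k\ge1$,
$$\beta_{Y'}(k)\le(1-\eta_0)^k\beta_Y(k),\qquad\mathbb P(Y'_k=Y'_0)=(1-\eta_0)^k\,\mathbb P(Y_k=Y_0).$$

Let $\Pi'$ be the partition by equal values of $Y'$. For small $\eta_0$, its class containing $0$ has finite mean size, larger than $\sigma_0$. Put $\Pi=(\Pi')^R$, let $\mathcal C_i$ be the class of $i$ in Π, and define
$$\rho(\mathcal C)=|\mathcal C|\,\mathbb 1_{\{\operatorname{diam}\mathcal C\le R\}}\le R+1 .$$
Classes of diameter at most $R$ are not split. By monotone convergence and Lemma 4.3, we can fix $R\ge1$ so that
$$
\sigma:=\mathbb E\rho(\mathcal C_0)>\sigma_0,\qquad\beta_\Pi(k)\le(1-\eta_0)\,b(k\Delta)\quad(k\ge1).\tag{4.9}
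$$

Let $f_0$ be a density, and let $p$ be a function with $\int f_0p=0$ and $u:=(R+1)\|p\|_\infty/\sigma<1$. Given Π, label the classes independently, using for the class $\mathcal C$ the density
$$f_{\mathcal C}=f_0\Big(1+\frac{\rho(\mathcal C)}\sigma\,p\Big).$$
Let $Y^p_i$ be the label of $\mathcal C_i$. The sequence $Y^p$ is stationary, with density $f_0(1+p)$.

**Lemma 4.5 : Stability of the mixing bound.** *There is $u_0>0$, depending only on $b,\Delta,R,\eta_0$, such that $u\le u_0$ implies $\beta_{Y^p}(k)\le b(k\Delta)$ for all $k\ge1$.*

This lemma is proved at the end of the subsection.

**Choice of a prior.** Fix $\eta\in(0,1/2)$. Put $\varepsilon=\sigma/n$ and define $W$ by (2.4), so that $\varepsilon W^{2s+1}$ is constant. Let $L_\eta<L$ be the left side of (2.4) with the integral restricted to $[\eta,1-\eta]$.

Let χ be a $C^\infty$ density supported in $[0,1]$. For $A>1$, set $f_0=A^{-1}\mathbb 1_{[0,A]}*\chi$. Then
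$$0\le f_0\le\frac1A,\qquad\|f_0\|^2\ge\frac{A-1}{A^2},\qquad\sum_{i\in\mathbb Z}f_0(\cdot+iA)=\frac1A .$$
By dominated convergence, $|f_0|_s\to0$ as $A\to\infty$. Fix $A$ so large that $|f_0|_s+\sqrt{L_\eta}<\sqrt L$.

Let $(e_k)$ list the functions $\sqrt2\cos(\omega x)$ and $\sqrt2\sin(\omega x)$ with $\omega\in(2\pi/A)\mathbb N\cap[\eta W,(1-\eta)W]$. Write $\omega_k$ for the frequency of $e_k$. By the periodisation identity above, these $O(W)$ functions are centred and orthonormal in $L^2(f_0\,dx)$. Set
$$p_\vartheta=\sum_k\vartheta_ke_k,\qquad f_\vartheta=f_0(1+p_\vartheta),\qquad g_\vartheta=f_\vartheta^{(j)} .$$
The prior is
$$\vartheta_k=s_k\zeta_k,\qquad s_k^2=\varepsilon\big((W/\omega_k)^\alpha-1\big).$$
The $\zeta_k$ are independent. They have a common even, compactly supported $C^1$ density, with variance at most $1$ and Fisher information at most $1+\eta$. A density proportional to $e^{-x^2/2}\cos^2(\pi x/(2a))$ on $[-a,a]$, with $a$ large, is suitable.

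Let Θ be the set of ϑ such that $|f_\vartheta|_s^2\le L$ and $\|p_\vartheta\|_\infty\le3W^{-s/2}$. For large $n$, Lemma 4.5 shows that the law of $Y^{p_\vartheta}$ belongs to $\mathscr P_\Delta$ for every $\vartheta\in\Theta$. Let $\Theta_k$ be the event that ϑ lies in Θ whatever the value of its $k$th coordinate in the support of the prior. This event does not depend on $\vartheta_k$. We claim that
$$
\min_k\mathbb P(\Theta_k)\to1.\tag{4.10}
$$

For the Sobolev constraint, the sum $A^{-1}\sum_k\omega_k^{2s}\vartheta_k^2$ has mean at most $L_\eta+o(1)$. Its terms are independent and bounded by $C/W$. So its variance is $O(1/W)$, and changing one coordinate changes it by $O(1/W)$. Lemma A.1 and the choice of $A$ then give the constraint with probability tending to one.

For the supremum norm, $\sum_ks_k^2=O(W^{-2s})$. Hoeffding's inequality gives $\mathbb P(|p_\vartheta(x)|>W^{-s/2})\le2e^{-cW^s}$ for each $x$. We also have $\|p_\vartheta'\|_\infty\le CW^2$. A union bound over a grid of mesh $W^{-2-s}$ in $[0,A]$ shows that $\|p_\vartheta\|_\infty\le2W^{-s/2}$ with probability tending to one. Changing one coordinate adds $O(\sqrt\varepsilon)=o(W^{-s/2})$. This proves (4.10).

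**Bound of the Fisher information.** Reveal Π to the statistician, which can only lower the risk. Given Π, the data are the independent labels of the classes that meet $\{1,\dots,n\}$. We have $\rho(\mathcal C)^2=\sum_{i\in\mathcal C}\rho(\mathcal C_i)$, and such a class with $\rho(\mathcal C)\ne0$ lies in $[1-R,n+R]$. Uniformly on Θ, the Fisher information for $\vartheta_k$ is therefore
$$
\mathbb E\sum_{\mathcal C\cap[1,n]\ne\emptyset}\frac{\rho(\mathcal C)^2}{\sigma^2}\int\frac{f_0e_k^2}{1+\rho(\mathcal C)p_\vartheta/\sigma}\le(1+o(1))\frac{n+2R}\sigma=\frac{1+o(1)}\varepsilon.\tag{4.11}
$$

**Bound of the Bayes risk.** We use the van Trees inequality [9] in the following form. Consider a regular one-parameter model with Fisher information at most $\mathcal I$. Take a $C^1$ prior density on a compact interval, vanishing at its ends, with information $\mathcal J$. Then every estimator of an affine function ψ has Bayes quadratic risk at least $(\psi')^2/(\mathcal I+\mathcal J)$. Our model is regular on Θ, since its likelihood ratios are polynomials in $\vartheta_k$, bounded above and away from zero for each $n$.

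The functions $\tilde e_k=e_k^{(j)}/\omega_k^j$ are also orthonormal in $L^2(f_0\,dx)$. For an estimator $\bar g$, put $\bar\psi_k=\int\bar g\,\tilde e_kf_0$ and $\psi_k(\vartheta)=\int g_\vartheta\tilde e_kf_0$. Bessel's inequality and $f_0\le1/A$ give
$$\|\bar g-g_\vartheta\|^2\ge A\sum_k(\bar\psi_k-\psi_k(\vartheta))^2 .$$
The function $\psi_k$ is affine. By Leibniz's formula and the Riemann–Lebesgue lemma, uniformly in $k$,
$$\frac{\partial\psi_k}{\partial\vartheta_k}=\int(f_0e_k)^{(j)}\tilde e_kf_0=\omega_k^j\big(\|f_0\|^2+o(1)\big).$$
On $\Theta_k$, apply the van Trees inequality to $\vartheta_k$, given the other coordinates. With (4.10) and (4.11), and with expectations that include the prior,
$$
\begin{aligned}
\mathscr R_{n,\Delta}&\ge\inf_{\bar g}A\sum_k\mathbb E\big[\mathbb 1_{\Theta_k}(\bar\psi_k-\psi_k)^2\big]
\ge(1+o(1))\frac{(1-1/A)^2}{1+\eta}\,\frac1A\sum_k\frac{\omega_k^{2j}}{\varepsilon^{-1}+s_k^{-2}}\\
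&=(1+o(1))\frac{(1-1/A)^2}{1+\eta}\,\frac\varepsilon\pi W^d\int_\eta^{1-\eta}x^{2j}(1-x^\alpha)\,dx .
\end{aligned}
$$
Let $n\to\infty$, then $A\to\infty$, then $\eta\to0$. By (2.5), $\liminf n^r\mathscr R_{n,\Delta}\ge P\sigma^r$, which implies (4.8). □

**Proof of Lemma 4.5.** We may assume $u>0$, since the case $u=0$ follows as in Lemma 4.3(2). Fix $k\ge1$. Let μ be the law of $(Y_I^p,Y_J^p)$ and $\tilde\mu$ the product of its two marginals. Put
$$\partial=\{-R+1,\dots,0\}\cup\{k,\dots,k+R-1\}.$$
Consecutive elements of a class of Π differ by at most $R$. Hence a class that meets $I\cup J$ but not $\partial$ lies entirely in $I$ or entirely in $J$.

Define a kernel $\mathcal K_0$ on the partitions of $I\cup J$. It labels the classes independently, with density $f_0$ for those that meet $\partial$ and with density $f_{\mathcal C}$ for the others. Let $\mu_0$ and $\tilde\mu_0$ be the laws it produces from $\Pi|_{I\cup J}$ and from $\Pi|_I\sqcup\tilde\Pi|_J$. Then $d_{TV}(\mu_0,\tilde\mu_0)\le\beta_\Pi(k)$.

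At most $2R$ classes meet $\partial$, and $f_{\mathcal C}\ge(1-u)f_0$. Put $c=(1-u)^{2R}$. Given the partitions, the true law of the labels thus dominates $c$ times their law under $\mathcal K_0$, in the joint case and in the product case. We can therefore write
$$\mu=c\mu_0+(1-c)\mu_1,\qquad\tilde\mu=c\tilde\mu_0+(1-c)\tilde\mu_1,$$
with probability measures $\mu_1,\tilde\mu_1$. We show that
$$
d_{TV}(\mu_1,\tilde\mu_1)\le b\big((k-4R)_+\Delta\big).\tag{4.12}
$$
For $k\le4R$ this holds because $b(0)\ge1$.

For $k>4R$, let $I'=\mathbb Z\cap(-\infty,2R]$ and $J'=\mathbb Z\cap[k-2R,\infty)$. If a class $\mathcal C$ meets $I$, then $\rho(\mathcal C)=\rho(\mathcal C\cap I')$. Indeed, either $\mathcal C\subset I'$, or $\mathcal C$ has a point in $(R,2R]$ and both sides vanish. In the same way, $\rho(\mathcal C)=\rho(\mathcal C\cap J')$ if $\mathcal C$ meets $J$.

Define a kernel $\mathcal K$ on the partitions of $I'\cup J'$. It labels a class that meets $I$ using the weight $\rho(\mathcal C\cap I')$, and any other class that meets $J$ using $\rho(\mathcal C\cap J')$. It then returns the labels on $I\cup J$. This kernel sends the law of $\Pi|_{I'\cup J'}$ to μ, and the law of $\Pi|_{I'}\sqcup\tilde\Pi|_{J'}$ to $\tilde\mu$.

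Let $\mathcal K_0$ act on these partitions through their restriction to $I\cup J$. By the domination above, $(\mathcal K-c\mathcal K_0)/(1-c)$ is a Markov kernel almost everywhere for both input laws. It sends them to $\mu_1$ and $\tilde\mu_1$. Hence $d_{TV}(\mu_1,\tilde\mu_1)\le\beta_\Pi(k-4R)$, and (4.12) follows.

For both forms of $b$ there is a constant $C_1$ such that $b((k-4R)_+\Delta)\le C_1b(k\Delta)$ for all $k$. Since $1-c\le2Ru$, (4.9) and (4.12) give
$$\beta_{Y^p}(k)\le(1-\eta_0+2RC_1u)\,b(k\Delta).$$
It suffices to take $u_0=\eta_0/(2RC_1)$. □

### 4.6 Lower bound for a small sampling interval

Fix $\delta>0$, and let $Z$ have a law in $\mathscr P_\delta$. Let $(\mathcal N_t)_{t\in\mathbb R}$ be an independent Poisson process of rate ν with $\mathcal N_0=0$. Then $X_t=Z_{1+\mathcal N_t}$ is a stationary process with the same density as $Z$.

Given $\mathcal N_t=k$, the laws of $(X_v)_{v\le0}$ and $(X_v)_{v\ge t}$ do not depend on $k$. Their joint law is within $b(k\delta)$ of the product, and this includes $k=0$. Hence $\beta_X(t)\le\mathbb E\,b(\delta\mathcal N_t)$. We choose ν so that this is at most $b(t)$ for all $t\ge0$.

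In the exponential case, $\nu=\theta/(1-e^{-\theta\delta})$ gives equality.

In the arithmetical case, put $a=1+\theta$ and $\nu=(1+\delta)^{a+1}/\delta$. For $y\ge1$ we have $\nu\,(y^{-a}-(y+\delta)^{-a})\ge ay^{-a-1}$. By Jensen's inequality, $F(t)=\mathbb E(1+\delta\mathcal N_t)^{-a}$ therefore satisfies $F'\le-aF^{1+1/a}$. Since $F(0)=1$, we get $F(t)\le(1+t)^{-a}$.

In both cases $\beta_X\le b$, and $\nu\delta\to1$ as $\delta\to0$.

Let $T=n\Delta\to\infty$, fix $\eta>0$, and put $n'=\lceil(1+\eta)\nu T\rceil$. An estimator based on $X_\Delta,\dots,X_{n\Delta}$ yields one based on $Z_1,\dots,Z_{n'}$: average it over the law of $\mathcal N$ conditioned on $\mathcal N_T<n'$. By Jensen's inequality, the risk is multiplied by at most $1/\mathbb P(\mathcal N_T<n')=1+o(1)$. Thus $\mathscr R_{n,\Delta}\ge(1+o(1))\mathscr R_{n',\delta}$.

Apply (4.8), and let $\sigma_0\uparrow\tau_\delta$ and $\eta\to0$. This gives $\liminf T^r\mathscr R_{n,\Delta}\ge P(\tau_\delta/\nu)^r$. If $\theta\le0$, the right side is infinite, which completes the proof of Theorem 3.3.

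If $\theta>0$, we combine this bound with (4.7):
$$
P\Big(\limsup_{\delta\to0}\delta\tau_\delta\Big)^r\le\liminf T^r\mathscr R_{n,\Delta}\le\limsup T^r\tilde{\mathscr R}_{n,\Delta}\le P\Big(\inf_{\delta>0}\delta\tau_\delta\Big)^r .
$$
All these quantities are therefore equal, and $\delta\tau_\delta$ converges to its infimum. The bounds on $\tau_0$ follow from Proposition 2.1, since $\int_0^\infty b=\beta_0/\theta$. The lower bound used only continuous-time processes with $\beta_X\le b$, which proves the last assertion of Theorem 3.2. □

## A Sobolev norm of the perturbations

**Lemma A.1.** *In the setting of Section 4.5, with $A$ and η fixed and $W$ large,*
$$|f_0p_\vartheta|_s\le\big(A^{-1/2}+C/W\big)\sqrt\Sigma,\qquad\text{where }\Sigma=\sum_k\omega_k^{2s}\vartheta_k^2 .$$

*Proof.* Write $p_\vartheta(x)=\sum_vc_ve^{-ivx}$, where $v\in(2\pi/A)\mathbb Z$ and $|v|\ge\eta W\ge1$. Then $\sum_v|v|^{2s}|c_v|^2=\Sigma$. With $\bar p=\sum_k\omega_k^s\vartheta_ke_k$,
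$$|\omega|^s(f_0p_\vartheta)^*(\omega)=(f_0\bar p)^*(\omega)+\sum_vc_v\big(|\omega|^s-|v|^s\big)f_0^*(\omega-v).$$
For the first term, $\|f_0\bar p\|^2\le A^{-1}\int f_0\bar p^2=\Sigma/A$.

For the second, we have
$$\big||\omega|^s-|v|^s\big|\le C|v|^{s-1}(1+|\omega-v|)^{s+1}.$$
This follows from the mean value theorem if $|\omega-v|\le|v|/2$, and from $|\omega|\vee|v|\le3|\omega-v|$ otherwise. The function $\Phi(x)=(1+|x|)^{s+1}|f_0^*(x)|$ decreases faster than any power. So it is integrable, and $\sum_v\Phi(\omega-v)$ is bounded. By the Cauchy–Schwarz inequality, the squared $L^2$ norm of the second term is at most $C\sum_v|c_v|^2|v|^{2s-2}\le C\Sigma/W^2$. □
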